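# Local weight selection for ADMM-based distributed averaging: Near-optimal weights and the price of locality

Claude

*Autonomous unpublished manuscript*

***Abstract*— We show that on every connected undirected graph with $n$ nodes, weights computed from $O(\log n)$-hop neighborhoods achieve a spectral gap within a factor $O(\log n)$ of the best symmetric stochastic matrix on the graph. With these weights, the time constant of tuned ADMM averaging is at most $O(\sqrt{\log n})$ times that obtained from the centrally optimized matrix. The construction rescales the objectives of the nodes, and this is necessary: without rescaling, every deterministic anonymous $k$-hop rule loses a factor $\Omega(n/k^2)$ in the gap on some tree. With rescaling, the smallest worst-case loss of such a rule is $n^{\Theta(1/k)}\log n$, up to constant factors, for $k=O(\log n)$. A randomized protocol that sends one real number per link for $O(\log^2 n)$ rounds loses $O(\log^2 n)$ with high probability. All constructions use a bound on $n$, and the ADMM step-size still requires a lower bound on the gap.**

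## I. Introduction

The speed of a distributed averaging algorithm depends on the weights placed on the links of the network. Ordinary gossip needs a number of rounds inversely proportional to the spectral gap of the weighted graph. A tuned alternating direction method of multipliers (ADMM) needs the square root of that number [1]–[3], and the same square root governs optimal methods for decentralized convex optimization [4].

Weights are usually chosen in one of two ways. Local rules, such as the Metropolis rule, look only at node degrees and can be far from optimal. Semidefinite programming finds the best symmetric weights [5], [6], but it needs the whole graph. Ghadimi, Teixeira, Rabbat, and Johansson [1] meet this conflict for ADMM. Their Lemma 1 gives weights that nodes can choose by themselves. Their Lemma 2 rescales the local objectives and permits stronger weights, but both the rescaling and their weight optimization are centralized. We ask how far a node must see to choose nearly optimal weights.

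Several works address parts of this question. The optimal weights can be approached by distributed iterations that repeatedly compute global eigenvectors [7]. Minimizing a Schatten norm trades locality against quality [8]. Metropolis-type weights with momentum average in $O(n\log(1/\varepsilon))$ rounds [9]. Nonuniform stationary distributions have been used to speed up random walks, both through degree-based rules [10] and through global trees [11]. We know of no earlier local rule that is provably within a polylogarithmic factor of the optimal gap on every graph.

We give such a rule and show that its logarithmic loss is optimal at logarithmic radius. Its basis is a statement about Laplacians. Every graph has a single weighting, of total weight at most $n/2$, whose Laplacian dominates that of *every* symmetric stochastic matrix on the graph up to a factor $O(\log n)$. Unlike the spectral gap, this property can be established in small regions and then added up. The resulting weights may overload some nodes. We absorb the overload by a local version of the rescaling in [1, Lemma 2]. On graphs of diameter $D$, one consequence is averaging in $O(\sqrt{nD\log n}\,\log(n/\varepsilon))$ rounds with local weights, given $n$ and $D$.

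The proof borrows three ideas. The Euclidean dual of the weight design problem appears in [12]. Our Gaussian smoothing is related to random partitions of Euclidean point sets [13], [14]. Averaging solutions over overlapping clusters is an established technique for local linear and convex programs [15], [16].

Section II defines weight designs and local rules. Section III constructs and analyzes the weights. Section IV gives examples that limit all local rules, and Section V lists open questions.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes and diameter $D$. Node $i$ holds a number $v_i$, and all nodes seek the average $\bar v$. Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants.

### A. Weight designs and the ADMM iteration

A *design* $(w,a)$ consists of edge weights $w_{ij}=w_{ji}\ge0$, which vanish outside $\mathcal E$, and node masses $a_i>0$ such that

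$$\sum_i a_i=n,\qquad \sum_j w_{ij}\le a_i\quad\text{for all } i. \tag{1}$$

Put $A=\operatorname{diag}(a)$, and define the Laplacian by $x^\top L_wx=\sum_{\{i,j\}\in\mathcal E}w_{ij}(x_i-x_j)^2$. The *gap* of the design is the second smallest eigenvalue of $A^{-1}L_w$:

$$\gamma(w,a)=\min_{x\text{ nonconstant}}\ \frac{x^\top L_wx}{\min_{s\in\mathbb R}\sum_i a_i(x_i-s)^2}\ \le\ 2. \tag{2}$$

A design is *unscaled* if $a=\mathbf 1$. In that case $I-L_w$ is a symmetric stochastic matrix, and every such matrix on $\mathcal G$ arises in this way. Our benchmark $\gamma^\star$ is the largest gap of an unscaled design. It is at least the absolute spectral gap of the fastest mixing Markov chain of [6].

With $b_i=v_i/a_i$, the minimizer of $\sum_i a_i(x-b_i)^2$ is $\bar v$. Let $M=I-\frac12A^{-1}L_w$. Apply the edge-variable ADMM of [1] with relaxation parameter 2 and symmetric weights $a_iM_{ij}$, including self-loops. Writing $h_{ij}$ for the edge variable minus the scaled multiplier, the iteration is

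$$x_i^t=\frac{b_i+\rho\sum_jM_{ij}h_{ij}^t}{1+\rho},\qquad h_{ij}^{t+1}=2x_j^t-h_{ji}^t,\qquad h_{ij}^0=b_i. \tag{3}$$

Each step takes one communication round. By [1, Theorem 1], the optimally tuned convergence factor is $1-\Theta(\sqrt\gamma)$. We record a finite-time version.

*Lemma 1:* Suppose $a_i\ge\frac12$ for all $i$ and $0<\gamma_0\le\min\{1,\gamma(w,a)\}$. Let $\bar\lambda=1-\gamma_0/2$ and $\rho=(1-\bar\lambda^2)^{-1/2}$. Then, for $t\ge1$,

$$\|x^t-\bar v\mathbf 1\|_\infty\le4t\sqrt n\,e^{-(t-1)\sqrt{\gamma_0/2}}\,\|v\|_\infty.$$

*Proof:* Eliminating $h$ gives $x^0=b$, $x^1=(b+\rho Mb)/(1+\rho)$, and

$$(\rho+1)x^{t+1}=2\rho Mx^t-(\rho-1)x^{t-1}.$$

The matrix $M$ is self-adjoint for the inner product defined by $A$. The component of $x^t$ along $\mathbf 1$ is always $\bar v\mathbf 1$, and the other eigenvalues $\lambda$ lie in $[0,\bar\lambda]$.

Let $\theta=\sqrt{(\rho-1)/(\rho+1)}$, so that $\theta\le e^{-1/\rho}\le e^{-\sqrt{\gamma_0/2}}$. An eigencomponent $e^t$ satisfies $|e^1|\le|e^0|$ and

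$$e^t=\theta^{t-1}U_{t-1}(\lambda/\bar\lambda)\,e^1-\theta^tU_{t-2}(\lambda/\bar\lambda)\,e^0,$$

where $U_t$ is the Chebyshev polynomial of the second kind. Since $|U_t|\le t+1$ on $[-1,1]$, we get $|e^t|\le2t\theta^{t-1}|e^0|$. Finally, $\|\cdot\|_\infty\le\sqrt2\|\cdot\|_A$ and $\|b\|_A\le\sqrt{2n}\|v\|_\infty$. ∎

*Lemma 2:* $\gamma^\star\ge1/(2nD)$.

*Proof:* Take a breadth-first tree with root $o$. Give each tree edge $e$ the weight $s_e/(2n)$, where $s_e$ is the number of nodes below $e$. Every weighted degree is at most 1. Cauchy–Schwarz along the paths to $o$ gives $\sum_i(x_i-x_o)^2\le2nD\,x^\top L_wx$. ∎

### B. Local rules

The *$k$-neighborhood* of a node or edge is the subgraph induced by the nodes within distance $k$ of it, with that node or edge marked. A *$k$-local rule* assigns a design to every connected graph. Each $a_i$ and each $w_{ij}$ may depend only on $n$ and on the isomorphism type of the corresponding $k$-neighborhood. Such rules are deterministic and anonymous.

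The Metropolis rule is 1-local and unscaled. So is the own-degree rule of [1], up to a factor 2, since its effective edge weights are $2/(\deg i+\deg j)$.

The *price of locality* is

$$\Gamma(k,n)=\inf_{k\text{-local rules}}\ \ \sup_{\mathcal G\text{ with at most }n\text{ nodes}}\ \frac{\gamma^\star}{\gamma(w,a)}.$$

## III. Analysis of Local Weight Selection

Our main result bounds this quantity from both sides.

*Theorem 1:* For all $k\ge1$ and $n\ge2$,

$$c\,\frac{n^{1/(32k)}\log n}{\log(3+k/\log n)}\ \le\ \Gamma(k,n)\ \le\ C\,n^{5/k}\log n.$$

In particular, $\Gamma(k,n)=\Theta(\log n)$ when $k=\Theta(\log n)$.

We prove the upper bound in this section and the lower bound in Section IV-A.

### A. Local rescaling

For a nonnegative matrix $m$, define the symmetric matrix $\Lambda(m)$ by

$$x^\top\Lambda(m)x=\sum_{i,j}m_{ij}(x_i-x_j)^2.$$

A *loan matrix* is a nonnegative matrix $q$ whose row sums are at most $\frac12$. Each node starts with unit mass, and node $i$ lends $q_{ij}$ to node $j$. The resulting masses are

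$$a_i=1+\sum_jq_{ji}-\sum_jq_{ij}. \tag{4}$$

They are at least $\frac12$ and sum to $n$, so no global normalization is needed. If $q$ is supported on edges, then $w=q+q^\top$ satisfies (1) and $L_w=\Lambda(q)$.

*Lemma 3:* Let $(w,a)$ be a design whose masses are given by (4). Suppose that $\Lambda(q)\preceq KL_w$, and that $L_{w'}\preceq KL_w$ for every unscaled design $w'$. Then $\gamma(w,a)\ge\gamma^\star/(6K)$.

*Proof:* The quotient in (2) is unchanged by adding a constant to $x$, so assume $\sum_ix_i=0$. Using $x_j^2\le2x_i^2+2(x_i-x_j)^2$,

$$\sum_ia_ix_i^2=\|x\|^2+\sum_{i,j}q_{ij}(x_j^2-x_i^2)\le\tfrac32\|x\|^2+2x^\top\Lambda(q)x.$$

An optimal $w'$ gives $\gamma^\star\|x\|^2\le x^\top L_{w'}x\le Kx^\top L_wx$. The right side above is therefore at most $(3/(2\gamma^\star)+2)K\,x^\top L_wx$. The claim follows from $\gamma^\star\le2$. ∎

### B. One weighting that dominates all unscaled designs

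In this subsection $\mathcal H$ is any graph with at most $n$ nodes, connected or not. Call a square matrix $m$, indexed by its nodes and with entries in $[0,1]$, a *cover* if

$$\sum_u\min\{m_{iu},m_{ju}\}\ge1\quad\text{for every edge }\{i,j\}. \tag{5}$$

A cover may have nonzero entries between distant nodes. The covers form a compact convex set.

*Lemma 4:* If $m$ is a cover and $w'$ is a nonnegative edge weighting of $\mathcal H$ with all weighted degrees at most 1, then $L_{w'}\preceq2\Lambda(m)$.

*Proof:* Put $V_i=\sum_um_{iu}(x_i-x_u)^2$. For every $u$ we have $(x_i-x_j)^2\le2(x_i-x_u)^2+2(x_j-x_u)^2$. Multiplying by $\min\{m_{iu},m_{ju}\}$ and summing over $u$ gives $(x_i-x_j)^2\le2V_i+2V_j$ on every edge. Hence $x^\top L_{w'}x\le2\sum_iV_i$. ∎

The next lemma finds a cheap cover for any Euclidean embedding of the graph.

*Lemma 5:* Assign a point $y_i$ of a Euclidean space to each node of $\mathcal H$. Let $\ell_i$ be the largest distance from $y_i$ to the point of a neighbor, with $\ell_i=0$ if $i$ is isolated. There is a cover $m$ with

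$$\sum_{i,u}m_{iu}\|y_i-y_u\|^2\le171\log(2n)\sum_i\ell_i^2.$$

*Proof:* Fix $\sigma>0$ and let $\xi$ be a standard Gaussian vector. Let $\pi_i^\sigma$ be the distribution of the node $u$ whose point is nearest to $y_i+\sigma\xi$, with ties broken by a fixed order. We establish two properties.

*Small displacement.* The chosen point is at least as close to $y_i+\sigma\xi$ as $y_i$ is. Thus $\|y_u-y_i\|^2\le2\sigma\langle\xi,y_u-y_i\rangle$. It follows that $\|y_u-y_i\|^2\le4\sigma^2\max_zg_z^2$, where

$$g_z=\Big\langle\xi,\frac{y_z-y_i}{\|y_z-y_i\|}\Big\rangle$$

and $z$ ranges over the nodes with $y_z\ne y_i$. These are at most $n$ standard normal variables. Since $\mathbb E\,e^{g_z^2/4}=\sqrt2$, Jensen's inequality gives $\mathbb E\max_zg_z^2\le4\log(2n)$. Therefore

$$\sum_u\pi_i^\sigma(u)\|y_u-y_i\|^2\le16\sigma^2\log(2n). \tag{6}$$

*Overlap.* Let $\varphi_i$ be the density of $y_i+\sigma\xi$. The probabilities $\pi_i^\sigma(u)$ are integrals of $\varphi_i$ over the cells of a partition that does not depend on $i$. If $\|y_i-y_j\|\le\sigma$, then

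$$\sum_u\min\{\pi_i^\sigma(u),\pi_j^\sigma(u)\}\ge\int\min\{\varphi_i,\varphi_j\}\ge2\Phi(-\tfrac12)>\tfrac12, \tag{7}$$

where $\Phi$ is the standard normal distribution function.

Now set $m_{iu}=1$ if $y_u=y_i$. Otherwise set

$$m_{iu}=\min\Big\{1,\ 2\sum_{r\in\mathbb Z:\ 2^{r-1}<\ell_i}\pi_i^{2^r}(u)\Big\}.$$

An edge of length zero satisfies (5) through $u=i$. Any other edge has length in $(2^{r-1},2^r]$ for some $r$. That scale occurs in the sums of both endpoints, so (7) gives (5). By (6), row $i$ contributes at most

$$32\log(2n)\sum_{2^r<2\ell_i}4^r\le32\cdot\tfrac{16}3\log(2n)\,\ell_i^2\le171\log(2n)\,\ell_i^2.\qquad∎$$

*Theorem 2:* Let $\tau=342\log(2n)$. There are a cover $m$ and a loan matrix $q$ supported on the edges of $\mathcal H$ such that

$$\Lambda(m)\preceq\tau\Lambda(q). \tag{8}$$

Consequently $L_{w'}\preceq2\tau\Lambda(q)$ holds simultaneously for all nonnegative edge weightings $w'$ of $\mathcal H$ with weighted degrees at most 1.

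*Proof:* Consider

$$F(m,q;Y)=\operatorname{tr}\big[Y(\tau\Lambda(q)-\Lambda(m))\big].$$

Here $m$ is a cover, $q$ is a loan matrix supported on edges, and $Y\succeq0$ has trace 1. The function is bilinear in $(m,q)$ and $Y$, and both domains are compact and convex.

Given $Y$, write it as the Gram matrix of points $y_i$. Let each non-isolated node lend $\frac12$ to a farthest neighbor. Then $\operatorname{tr}[Y\Lambda(q)]=\frac12\sum_i\ell_i^2$, and the cover from Lemma 5 gives $F\ge0$.

By the minimax theorem, a single pair $(m,q)$ has $F\ge0$ for every $Y$. This is (8). The last assertion follows from Lemma 4. ∎

The pairs satisfying (8) form a nonempty compact convex set. Let $q^{\mathcal H}$ be the loan matrix in the unique pair of least Euclidean norm. This choice respects graph isomorphisms, and it is the solution of a semidefinite program of polynomial size.

### C. Localization

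*Theorem 3:* For every integer $R\ge1$ there is a $3R$-local rule with all $a_i\ge\frac12$ such that, on every connected graph,

$$\gamma(w,a)\ge\frac{\gamma^\star}{C\,(2n)^{1/R}\log(2n)}.$$

*Proof:* Let $\beta=(2n)^{1/R}$. Define

$$Z_i=\sum_{u:\,\operatorname{dist}(u,i)\le R}\beta^{-\operatorname{dist}(u,i)},\qquad 
\psi_u(i)=\begin{cases}\beta^{-\operatorname{dist}(u,i)}/Z_i,&\operatorname{dist}(u,i)\le R,\\0,&\text{otherwise.}\end{cases}$$

Then $Z_i\ge1$ and $\sum_u\psi_u(i)=1$. For an edge $\{i,j\}$ with $Z_i\ge Z_j$,

$$\sum_u\min\{\psi_u(i),\psi_u(j)\}\ge\frac1{Z_i}\sum_{u:\,\operatorname{dist}(u,i)\le R-1}\beta^{-\operatorname{dist}(u,i)-1}\ge\frac{Z_i-n\beta^{-R}}{\beta Z_i}\ge\frac1{2\beta}. \tag{9}$$

For $s>0$, let $\mathcal H(u,s)$ be the subgraph induced by $\{i:\psi_u(i)>s\}$. Extend its loan matrix by zeros and put

$$q=\sum_u\int_0^\infty q^{\mathcal H(u,s)}\,ds,\qquad w=q+q^\top.$$

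Define $a$ by (4). Each integral is a finite sum over level sets. Row $i$ of $q$ sums to at most $\frac12\sum_u\psi_u(i)=\frac12$, so $(w,a)$ is a design.

Let $w'$ be any unscaled design. Apply Theorem 2 to the restriction of $w'$ to each $\mathcal H(u,s)$, integrate over $s$, and sum over $u$. An edge $\{i,j\}$ is counted with total multiplicity $\sum_u\min\{\psi_u(i),\psi_u(j)\}$. By (9),

$$L_{w'}\preceq4\beta\tau\,\Lambda(q)=4\beta\tau\,L_w.$$

Lemma 3 now gives the bound on the gap.

It remains to check locality. Row and column $i$ of $q$ involve only subgraphs $\mathcal H(u,s)$ that contain $i$. For these, $u$ is within distance $R$ of $i$, and every node $z$ of the subgraph is within distance $2R$ of $i$. The value $\psi_u(z)$ is determined by the ball of radius $R$ around $z$. Thus $a_i$ and all $w_{ij}$ are determined by the $3R$-neighborhood of $i$. ∎

*Proof of the upper bound in Theorem 1:* For $k\ge3$, take $R=\lfloor k/3\rfloor\ge k/5$. For $k\le2$, the unscaled design with weight $1/n$ on every edge loses at most a factor $n$. ∎

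### D. A protocol with short messages

Theorem 3 asks each node to collect its neighborhood, which can require long messages. The following protocol avoids this at the cost of one more logarithm. It uses the exponential-shift clustering of Miller, Peng, and Xu [17].

*Theorem 4:* There is a randomized protocol that knows $n$, runs for $O(\log^2n)$ rounds, and sends one real number per link and direction in each round. With probability at least $1-1/n$, it produces a design with $a_i\ge\frac12$ and $\gamma(w,a)\ge c\gamma^\star/\log^2n$.

*Proof:* Put $T=\lceil24\log n\rceil$ and $R=\lceil3\log(2n^2T)\rceil$. Perform $T$ independent trials of the following construction.

Each node $u$ draws an exponential variable $\delta_u$ with mean 3. Node $i$ selects the center $u$ that attains

$$y_i=\max_u\,\big(\delta_u-\operatorname{dist}(u,i)\big).$$

Almost surely the center is unique and is determined by the fractional part of $y_i$. A node that is not its own center picks as parent a neighbor $j$ with $y_j=y_i+1$. The next node on a shortest path to the center is such a neighbor. This gives a forest with one tree per center.

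Except with probability $nTe^{-R/3}\le1/(2n)$, all shifts in all trials are at most $R$. On that event the trees have depth at most $R$, and $R$ updates $y_i\leftarrow\max\{y_i,\max_{j\sim i}y_j-1\}$, started at $\delta_i$, compute $y$. Another $O(R)$ rounds give each node its depth $\mathrm{dep}_i$ and its subtree size $s_i$, counting itself.

Each node lends $1/(2R)$ to each of its proper ancestors. The edge from $i$ to its parent receives weight $s_i/(4R)$. Then

$$a_i=1+\frac{s_i-1-\mathrm{dep}_i}{2R}\ \ge\ \frac12+\frac{s_i-1}{2R}\ \ge\ \frac{2s_i-1}{4R}\ \ge\ \sum_jw_{ij},$$

so each trial yields a design. The output is the average of the $T$ designs.

Within one trial, let $B_i$ be $R$ times the sum of the squared differences of $x$ along the path from $i$ to its root. Then $(x_i-x_z)^2\le B_i$ for every ancestor $z$, and $\sum_iB_i=4R^2x^\top L_wx$. Hence $\Lambda(q)\preceq2R^2L_w$. Also, for every unscaled $w'$,

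$$\sum_{\{i,j\}\in\mathcal E:\ \text{same center}}w'_{ij}(x_i-x_j)^2\le2\sum_iB_i=8R^2x^\top L_wx. \tag{10}$$

Node $i$ shares its center with all its neighbors if the largest value of $\delta_u-\operatorname{dist}(u,i)$ exceeds the second largest by more than 2. For each $u$, condition on the other shifts and use $\Pr(\delta_u>s+2)\ge e^{-2/3}\Pr(\delta_u>s)$. Summing over $u$ shows that this event has probability at least $e^{-2/3}>\frac12$.

By Hoeffding's inequality, the endpoints of every edge share a center in at least $T/4$ trials, except with probability $\frac12n^2e^{-T/8}\le1/(2n)$. Averaging (10) then gives $L_{w'}\preceq32R^2L_w$ for the output design. Lemma 3 completes the proof. ∎

### E. Consequences

*Corollary 1:* Use the rule of Theorem 3 with $R=\lceil\log_2(2n)\rceil$. Suppose the nodes know a number $\hat\gamma$ with $1/(2n^2)\le\hat\gamma\le\gamma^\star$, and let $0<\varepsilon\le\frac12$.

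(a) With $\rho$ chosen from $n$ and $\hat\gamma$, iteration (3) reaches error $\varepsilon\|v\|_\infty$ at every node in $O(\sqrt{\log n/\hat\gamma}\,\log(n/\varepsilon))$ rounds. Knowing only $n$ and $D$, it does so in $O(\sqrt{nD\log n}\,\log(n/\varepsilon))$ rounds.

(b) Let each $f_i$ be $\mu$-strongly convex and $L$-smooth, with $\mu$ and $L$ known. Using the same weights, $\sum_if_i$ can be minimized at a linear rate with time constant $O(\sqrt{(L/\mu)\log n/\hat\gamma})$ rounds.

*Proof:* Part (a) follows from Lemma 1 with $\gamma_0=c\hat\gamma/\log n$, and from Lemma 2.

For (b), put

$$g_i(x)=\frac{f_i(x)+\frac\mu2(a_i-1)\|x\|^2}{a_i}.$$

Each $g_i$ is $\mu$-strongly convex and $2L$-smooth, and $\sum_ia_ig_i=\sum_if_i$. In the variables $u_i=\sqrt{a_i}\,x_i$, the objective $\sum_ia_ig_i(u_i/\sqrt{a_i})$ has the same two constants. Consensus is the constraint $Ku=0$, where $K$ is the weighted incidence matrix times $A^{-1/2}$. The positive eigenvalues of $K^\top K$ lie in $[\gamma(w,a),2]$.

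For an objective with condition number $\kappa$, the algorithm of [18] reaches accuracy $\varepsilon$ with $O(\sqrt{\kappa\chi}\log(1/\varepsilon))$ multiplications by $K$ and $K^\top$. Here $\chi$ is the ratio of the extreme positive eigenvalues of $K^\top K$. Each multiplication takes one round. ∎

We add three remarks.

(1) The constructions work with any upper bound in place of $n$. With that bound fixed, adding or removing a link changes the weights in Corollary 1 only within a logarithmic number of hops.

(2) Part (a) improves on the linear time of [9] when $D$ is smaller than $n$ by a sufficiently large polylogarithmic factor. Here the weights are still local, but they use a logarithmic radius instead of neighboring degrees.

(3) The logarithm in Theorem 2 cannot be removed. On the hypercube, any weighting of total weight at most $n/2$ puts at most $n/(2\log_2n)$ on the edges of some coordinate direction. Those edges form a perfect matching, and the corresponding coordinate function shows that dominating this matching costs a factor $\log_2n$.

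## IV. Examples Limiting All Local Rules

### A. A graph that looks like a lattice

*Lemma 6:* Let $d\ge2$ and $r=2k+2$. Let $p$ be a prime larger than $N(d,r)=|\{x\in\mathbb Z^d:\|x\|_1\le r\}|$. There is a graph with $p^2$ nodes on which every $k$-local rule has $\gamma^\star/\gamma(w,a)\ge d/2$.

*Proof:* Choose $g_2,\dots,g_d$ independently and uniformly in $\mathbb Z_p$, and define

$$\phi:\mathbb Z^d\to\mathbb Z_p^2,\qquad\phi(x)=\Big(x_1,\ \sum_{j\ge2}g_jx_j\Big).$$

Since $p>r$, each nonzero $x$ with $\|x\|_1\le r$ lies in the kernel with probability at most $1/p$. Fix a choice for which none does. Let $\mathcal G$ be the Cayley graph of $\mathbb Z_p^2$ with generators $\pm\phi(e_j)$. It is $2d$-regular, and it is connected because $g_2\ne0$.

The $k$-neighborhood of an edge of $\mathbb Z^d$ has $\ell_1$-diameter $2k+1$. Hence $\phi$ is injective on it and creates no additional adjacency. All edges of $\mathcal G$ therefore have isomorphic $k$-neighborhoods. The rule gives them a common weight $w_0$, and vertex transitivity gives $a=\mathbf 1$. By (1), $w_0\le1/(2d)$.

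Put $\eta=1-\cos(2\pi/p)$. The function $(z_1,z_2)\mapsto\cos(2\pi z_1/p)$ is an eigenvector of $L_w$ with eigenvalue $2w_0\eta$, so $\gamma(w,a)\le\eta/d$.

On the other hand, put weight $\frac14$ on the generators $\pm\phi(e_1)$ and $\pm\phi(e_2)$. This is an unscaled design on a $p\times p$ torus, and its gap is $\eta/2$. ∎

*Proof of the lower bound in Theorem 1:* The two-node graph gives $\Gamma(k,n)\ge1$, so we may assume $n\ge16$. Put $\nu=\sqrt n/2\ge n^{1/4}$ and choose a prime $p\in(\nu,2\nu]$. It suffices to find a large $d$ with $N(d,r)\le\nu$. We use

$$N(d,r)\le2^{\min\{d,r\}}\binom{d+r}{r}\le\Big(\frac{4e\max\{d,r\}}{\min\{d,r\}}\Big)^{\min\{d,r\}}.$$

Suppose first that $\nu^{1/r}\ge4e$. Take $d=\lfloor r\nu^{1/r}/(4e)\rfloor\ge r$, so that $N(d,r)\le\nu$. Since $r\nu^{1/(2r)}\ge\frac12\log\nu$ and $r\le4k$,

$$d\ge\frac{\nu^{1/(2r)}\log\nu}{16e}\ge c\,n^{1/(32k)}\log n.$$

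Suppose instead that $\nu^{1/r}<4e$. Then $n^{1/(32k)}<\sqrt{4e}$. Put

$$s=\frac r{\log\nu},\qquad\vartheta=\frac1{8\log(3+s)},\qquad d=\lfloor\vartheta\log\nu\rfloor.$$

We have $\vartheta\le s$ and $\log(4es/\vartheta)\le4.5+2\log(3+s)\le1/\vartheta$. The function $d\mapsto d\log(4er/d)$ is increasing for $d\le r$, so $N(d,r)\le\nu$. Use Lemma 6 if $d\ge2$, and use $\Gamma\ge1$ otherwise. This gives

$$\Gamma(k,n)\ge c\,\vartheta\log\nu\ge\frac{c'\log n}{\log(3+k/\log n)}$$

for another absolute constant $c'>0$. ∎

Lemma 6 also limits rules that use identifiers or independent random labels, provided they keep $a_i\ge\frac12$. Under a random labeling, all edges have the same expected weight, which is at most $1/(2d)$. The same test function then gives $\mathbb E\,\gamma(w,a)\le2\eta/d$.

### B. A tree on which rescaling is necessary

*Theorem 5:* For all $k\ge1$ and $\Delta\ge2$, there is a tree with $n=2\Delta(k+1)+1$ nodes on which every unscaled $k$-local rule has $\gamma^\star/\gamma\ge cn/k^2$.

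*Proof:* Attach $\Delta$ paths of length $k+1$ to a hub. Attach $\Delta(k+1)$ leaves to the far end of the first path. These leaves lie outside the $k$-neighborhood of every edge at the hub. All such edges therefore receive the same weight, which is at most $1/\Delta$.

Removing the first of these edges leaves parts with at least $n/2$ and $n/4$ nodes. The indicator of one part gives $\gamma\le8/(\Delta n)$. The diameter is $2k+3$, so Lemma 2 gives $\gamma^\star\ge1/(2n(2k+3))$. The ratio is at least $\Delta/(16(2k+3))$. ∎

At logarithmic radius, rescaling thus reduces the worst-case loss from $\Omega(n/\log^2n)$ to $\Theta(\log n)$.

### C. A ring on which $\sqrt{nD}$ is necessary

*Theorem 6:* Let $k\ge1$, $\ell=2k+1$, $N\ge3$, and $m\ge1$. There is a graph with $n=N(m+1)\ell$ nodes and diameter $D=\Theta(N\ell)$ on which every $k$-local rule has $\gamma(w,a)\le4\pi^2\ell^2/(nD)$.

*Proof:* Join $N$ hubs into a ring by paths of length $\ell$, and attach $m$ further paths of length $\ell$ to each hub. Then $(N-1)\ell/2\le D\le2N\ell$.

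The middle edges of all $n/\ell$ paths have isomorphic $k$-neighborhoods, so they share a weight $w_0$. The total edge weight is at most $n/2$, whence $w_0\le\ell/2$.

Removing the middle edges of the ring paths leaves $N$ pieces. By rotational symmetry, each has mass $n/N$. Let $x=\cos(2\pi t/N)$ on piece $t$. Its weighted mean is zero, $\sum_ia_ix_i^2=n/2$, and

$$x^\top L_wx=w_0N\big(1-\cos(2\pi/N)\big)\le\pi^2\ell/N.$$

Therefore $\gamma\le2\pi^2\ell/(nN)\le4\pi^2\ell^2/(nD)$. ∎

On these graphs, tuned ADMM has time constant $\Omega(\sqrt{nD}/k)$ under every $k$-local rule. The second bound in Corollary 1(a) is therefore optimal up to logarithmic factors among rules of polylogarithmic radius.

This example also explains the choice of benchmark. Globally chosen nonuniform masses can give a gap of order $1/D^2$ [11]. Theorem 6 shows that no rule of polylogarithmic radius can match such designs within a polylogarithmic factor.

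## V. Conclusions and Future Work

Neighborhoods of logarithmic radius suffice to choose ADMM weights whose gap is within a logarithmic factor of the best symmetric stochastic matrix. That factor is optimal at this radius, and reaching it requires rescaling the local objectives.

Several questions remain open. The constants in the exponent $\Theta(1/k)$ do not match, and for $k\gg\log n$ the bounds in Theorem 1 differ by a factor of order $\log(k/\log n)$. We do not know whether short messages can attain the loss $O(\log n)$. Our results do not cover negative weights or directed graphs.
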